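# Curvature Limits Nyström Approximation of Convex Hessians on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nyström approximation of a Riemannian Hessian can be accurate only if the Hessian is nearly of low rank. We show that, for $C^2$ geodesically convex functions, this property is governed by the Jacobi operator of the gradient. On a symmetric space whose curvature has one sign, we bound the supremum of the $k$th Hessian eigenvalue over a small ball from below in terms of the gradient and the curvature. The constant is absolute, and the order is optimal on spheres and hyperbolic spaces. On a dense open set, a sketch computed from the gradient alone is exact, and its size is at most eight times the optimum plus the dimension of the flat factor. The least sketch size that can be exact throughout an open set is $n-1$ on $n\times n$ positive definite matrices, for functions not of the determinant alone. It is $n-2$ on $\mathrm{Gr}(n,p)$ with $n\ge 2p+2$, for nonconstant functions. For functions convex on the whole positive definite cone, we determine up to absolute constants the smallest uniform bound on each Hessian eigenvalue that is compatible with a given gradient. A sharp global bound also holds on Hadamard manifolds with pinched negative curvature, although pinching alone gives no local bound.

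## 1 Introduction

Second-order methods on a $d$-dimensional Riemannian manifold $\mathcal M$ solve linear systems with the Hessian
$$\mathcal H_x=\operatorname{Hess}f(x):\mathrm T_x\mathcal M\to\mathrm T_x\mathcal M .$$
If $f$ is geodesically convex, this operator is positive semidefinite and can be compressed by sketching. Nie, Gao, Han, Jawanpuria, Mishra and Wen [1] developed the Riemannian Nyström approximation for this purpose. For an $\ell$-dimensional sketch $\Xi\subset\mathrm T_x\mathcal M$, it is
$$\mathcal H_{x,\Xi}=\mathcal H_x\Pi_\Xi(\Pi_\Xi\mathcal H_x\Pi_\Xi)^\dagger\Pi_\Xi\mathcal H_x .$$
They bound its expected error by the trailing eigenvalues of $\mathcal H_x$, and they apply it in a cubic Newton method on the symmetric positive definite (SPD) and Grassmann manifolds. They leave open how to choose the size and the basis of the sketch.

The approximation has rank at most $\ell$. Hence every sketch, whether random, adaptive or transported, satisfies
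$$\|\mathcal H_x-\mathcal H_{x,\Xi}\|_{\mathrm{op}}\ \ge\ \lambda_{\ell+1}(\mathcal H_x).\tag{1.1}$$
In Euclidean space, nothing prevents the right-hand side from being small. If $A$ has $\ell$ rows and $\phi$ is convex, it vanishes identically for $f(x)=\phi(Ax)$. The available error analyses [1, 2, 3] treat one operator at a time and do not involve curvature. This raises the question of which curved manifolds carry convex functions with compressible Hessians.

Several results show that curvature restricts convex functions. Innami [4] proved that nonconstant affine functions force a splitting of the manifold. The closest work is that of Criscitiello and Boumal [5] on hyperbolic space. They show that a $C^3$ convex function has zero gradient wherever its whole Hessian vanishes (Proposition 55), and that a global bound on the Hessian limits the growth of the function (Proposition 13). These results, like the obstructions to acceleration in [6, 7], involve the largest eigenvalue, which a Nyström method is designed to remove. Hessians of Busemann functions are studied in [8]. Horospherically convex functions [9] are supported by Busemann functions and inherit lower Hessian bounds from them, but geodesic convexity is a weaker property. Constant rank theorems [10] concern convex solutions of elliptic equations. We know of no earlier lower bound on the trailing Hessian eigenvalues of a general convex function in terms of a prescribed gradient.

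Our goal is to establish such bounds and to identify a sketch that matches them.

### 1.1 Main contributions

Let $\mathcal K_v$ be the absolute value of the Jacobi operator $u\mapsto R(u,v)v$, and write $g_x=\operatorname{grad}f(x)$. Throughout, $f$ is $C^2$ and geodesically convex.

We first prove a local bound on symmetric spaces with sectional curvature in $[0,\kappa]$ or in $[-\kappa,0]$. Suppose that $r\le c_0/\sqrt\kappa$, and that at each noncritical point of $B(x,r)$ the Jacobi operator of the unit gradient has at least $4k-3$ eigenvalues $\ge 4\mu$. Then
$$\sup_{y\in B(x,r)}\lambda_k(\mathcal H_y)\ \ge\ 2^{-14}\mu^2r^3\|g_x\| ;$$
see Theorem 2.5. In constant curvature, the bound holds with $k=d-1$ and $\mu=\kappa$, and its order is optimal. Thus the second smallest Hessian eigenvalue already controls the gradient.

On the same spaces, we show that on a dense open set
$$\tfrac14\operatorname{rank}\mathcal K_{g_x}\ \le\ \operatorname{rank}\mathcal H_x\ \le\ \operatorname{rank}\mathcal K_{g_x}+\operatorname{rank}\mathcal M ;$$
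see Theorem 2.9. The upper bound comes from an explicit sketch that is computed from the gradient and is exact. This settles the choice of size and basis for exact approximation at generic points, up to a constant factor and the dimension of the flat factor. On the SPD and Grassmann manifolds we obtain the precise minimal ranks.

For functions convex on the whole SPD manifold, we prove that for all $x$ and $\ell$,
$$\sup_{y}\lambda_{\ell+1}(\mathcal H_y)\ \ge\ \tfrac12\,\lambda_{4\ell+1}\big(\mathcal K_{g_x}^{1/2}\big).$$
Busemann functions satisfy $\mathcal H_x=\mathcal K_{g_x}^{1/2}$, so at most the constants $\frac12$ and $4$ can be improved. Finally, on Hadamard manifolds with curvature in $[-\kappa',-\kappa]$, every globally convex function satisfies the sharp bound $\sup_y\lambda_{d-1}(\mathcal H_y)\ge\sqrt\kappa\,\|g_x\|$.

The quantitative bounds concern the worst point of a region, not a prescribed iterate. They do not apply to operators other than Hessians, such as covariance operators.

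### 1.2 Organization

Section 2 proves the local bounds and constructs the sketch. Section 3 expresses them on the SPD and Grassmann manifolds. Section 4 treats objectives near a minimizer and globally convex objectives. Section 5 concludes, and Appendix A proves a technical lemma.

### 1.3 Notation

Eigenvalues are listed in decreasing order, with $\lambda_k=0$ for $k>d$. The orthogonal projection onto $W$ is $\Pi_W$, and $B(x,r)$ is the closed geodesic ball. A function is *convex* on a set if it is $C^2$ with $\mathcal H_y\succeq0$ on a neighborhood of that set. In that case
$$f(\operatorname{Exp}_xz)\ge f(x)+\langle g_x,z\rangle\tag{1.2}$$
whenever the geodesic $\operatorname{Exp}_x(sz)$, $0\le s\le1$, stays in the set. We write
$$\Lambda_k(U)=\sup_{y\in U}\lambda_k(\mathcal H_y).$$
By (1.1), $\Lambda_{\ell+1}(U)$ is a lower bound for the worst error on $U$ of any sketching rule of size $\ell$. Restricting $f$ to a totally geodesic submanifold compresses its Hessian, so it does not increase any $\Lambda_k$.

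## 2 Convex Hessians on symmetric spaces and their properties

In this section, $\mathcal M$ is a Riemannian symmetric space with sectional curvature in $[-\kappa,0]$ or in $[0,\kappa]$. We set $\epsilon=1$ in the first case and $\epsilon=-1$ in the second, so that
$$\mathcal K_v[u]=-\epsilon R(u,v)v .$$
Passing to the universal cover, we may assume that $\mathcal M$ is simply connected.

### 2.1 Curvature in $k$ directions

We use the following standard facts [11]. Fix $x\in\mathcal M$. The Lie algebra of the isometry group splits as $\mathfrak k\oplus\mathfrak p$, where $\mathfrak p=\mathrm T_x\mathcal M$. One has
$$R(u,v)w=-[[u,v],w],\qquad e^u\cdot x=\operatorname{Exp}_xu .$$
The quantity $\langle\mathcal K_vu,u\rangle=\langle\mathcal K_uv,v\rangle$ is nonnegative and vanishes exactly when $[u,v]=0$. A subspace $W\subset\mathfrak p$ is a *Lie triple system* if $R(W,W)W\subset W$. These are the tangent spaces of totally geodesic submanifolds.

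Every $v\in\mathfrak p$ lies in a maximal abelian subspace $\mathfrak a$, whose dimension is $\operatorname{rank}\mathcal M$. There is an orthogonal root decomposition $\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$, with $\mathcal K_v=0$ on $\mathfrak a$ and $\mathcal K_v=\alpha(v)^2$ on $\mathfrak p_\alpha$. With the conventions $\mathfrak p_{-\alpha}=\mathfrak p_\alpha$ and $\mathfrak p_0=\mathfrak a$,
$$R(\mathfrak p_\alpha,\mathfrak p_\beta)\mathfrak p_\gamma\subset\textstyle\sum\mathfrak p_{\alpha\pm\beta\pm\gamma}.\tag{2.1}$$
Moreover, $\dim\mathfrak p_{2\alpha}\le\dim\mathfrak p_\alpha$ for every root $\alpha$. The common kernel of the roots is the tangent space of the flat factor of $\mathcal M$, whose dimension we denote by $d_0$.

**Definition 2.1.** For a unit vector $v$, let
$$\mu_k(v)=\max\big\{\lambda_k(\Pi_W\mathcal K_v\Pi_W):\ W\subset v^\perp\text{ is a Lie triple system}\big\}.$$

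The maximum exists by compactness, and $\mu_k(v)\le\kappa$. In constant curvature $\pm\kappa$, the choice $W=v^\perp$ gives $\mu_{d-1}(v)=\kappa$. The next lemma, an instance of the random cut argument from graph theory, shows that the restriction to Lie triple systems costs only constants.

**Lemma 2.2.** *For every unit vector $v$, it holds that $\mu_k(v)\ge\frac14\lambda_{4k-3}(\mathcal K_v)$.*

*Proof.* Suppose $\lambda:=\lambda_{4k-3}(\mathcal K_v)>0$, and choose $\mathfrak a\ni v$. Let $A$ be the set of positive roots $\alpha$ such that $\alpha/2$ is not a root and $\alpha(v)^2\ge\lambda/4$. Every eigenvalue $\ge\lambda$ comes from $\mathfrak p_\alpha$ or $\mathfrak p_{2\alpha}$ with $\alpha\in A$. Hence $\sum_{\alpha\in A}\dim\mathfrak p_\alpha\ge2k-1$.

Let $\chi$ be a uniformly random homomorphism from the root lattice to $\mathbb Z/2$, and put
$$W_\chi=\bigoplus_{\alpha>0,\ \chi(\alpha)=1}\mathfrak p_\alpha .$$
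By (2.1), $W_\chi$ is a Lie triple system. It is orthogonal to $v$ and invariant under $\mathcal K_v$. Each $\alpha\in A$ belongs to some base of the root system [12, Chapter VI, §1], so $\chi(\alpha)=1$ with probability $1/2$. For some $\chi$, therefore, the spaces $\mathfrak p_\alpha\subset W_\chi$ with $\alpha\in A$ have total dimension at least $k$. ∎

### 2.2 Approximation errors

The argument compares $f$ with the minorant (1.2) on a totally geodesic submanifold that is orthogonal to the gradient and slightly displaced along it. In flat space the minorant is constant there. Curvature makes it grow quadratically, and $f$ must follow. The following lemma, proved in Appendix A, supplies the required expansions.

**Lemma 2.3.** *There are absolute constants $c_1\in(0,1]$ and $C_1$ with the following property. For $u,w\in\mathfrak p$ with $\sqrt\kappa(\|u\|+\|w\|)\le c_1$, there is a vector $u\circ w$, analytic in $(u,w)$, such that*
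$$e^ue^w\cdot x=\operatorname{Exp}_x(u\circ w).$$
*It belongs to every Lie triple system containing $u$ and $w$. Moreover, the following statements hold.*

*(i) $\|u\circ w-w-\Psi_wu\|\le C_1\kappa\|u\|^2\|w\|$, where $\Psi_w$ is self-adjoint, $\|\Psi_w\|_{\mathrm{op}}\le2$ and $\epsilon(\Psi_w-\mathrm{Id})\succeq\frac14\mathcal K_w$.*

*(ii) If $\sqrt\kappa\|w\|<c_1$ and $u$ is any unit vector, the curve $c(s)=w\circ(su)$ satisfies $c(0)=w$, $\|c'(0)-u\|\le C_1\kappa\|w\|^2$ and $\|c''(0)\|\le C_1\kappa\|w\|$.*

Fix an absolute constant $c_0\in(0,c_1/3]$ with $C_1c_0^2\le1/10$. We first treat points at which $f$ is nearly affine along its gradient.

**Proposition 2.4.** *Let $0<\rho\le c_0/\sqrt\kappa$, and let $f$ be convex on $B(x,2\rho)$ with $g=g_x\ne0$. Put $v=g/\|g\|$, let $0<\mu\le\mu_k(v)$, and set $\theta=\mu\rho^2/32$. Suppose that, for some $0<t\le\theta\rho$,*
$$f(\operatorname{Exp}_x(\epsilon tv))\le f(x)+(\epsilon+\theta)\,t\|g\|.\tag{2.2}$$
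*Then $\Lambda_k(B(x,2\rho))\ge\mu t\|g\|/8$.*

*Proof.* Choose a Lie triple system $W\perp v$ and an orthogonal projection $\Pi$ onto a $k$-dimensional subspace of $W$ such that
$$\langle\mathcal K_vw,w\rangle\ge\mu\|\Pi w\|^2\qquad(w\in W).$$
Put $a=\epsilon tv$, and define $F(w)=f(e^ae^w\cdot x)$ for $w\in W$ with $\|w\|\le\rho$. Since $\theta\le1/32$, Lemma 2.3(i) gives $\|a\circ w\|\le2\rho$. By (1.2), Lemma 2.3(i) and $\langle g,w\rangle=0$,
$$F(w)\ge f(x)+\langle g,a\circ w\rangle\ge f(x)+\epsilon t\|g\|+\tfrac14t\|g\|\langle\mathcal K_vw,w\rangle-C_1\kappa t^2\rho\|g\|.$$
We have $C_1\kappa t\rho\le\theta$. Setting $\beta=\mu t\|g\|/4$ and using (2.2), we obtain
$$F(w)-F(0)\ge\beta\|\Pi w\|^2-2\theta t\|g\|.$$

Let $\mathcal A=2\Pi-\mathrm{Id}_W$ and $q(w)=\frac\beta2\langle\mathcal Aw,w\rangle$. On the sphere $\|w\|=\rho$,
$$F(w)-q(w)-F(0)\ge\tfrac\beta2\rho^2-2\theta t\|g\|=\tfrac1{16}\mu\rho^2t\|g\|>0.$$
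Hence $F-q$ attains its minimum at an interior point $w_0$.

Let $u$ be a unit vector in the range of $\Pi$, and let $c(s)=w_0\circ(su)$. This curve lies in $W$, and
$$F(c(s))=f\big(e^ae^{w_0}\cdot\operatorname{Exp}_x(su)\big).$$
The right-hand side evaluates $f$ along a unit-speed geodesic through $y=e^ae^{w_0}\cdot x$. With $\eta=C_1\kappa\rho^2\le1/10$, minimality and Lemma 2.3(ii) give
$$(F\circ c)''(0)\ge\beta\big(\langle\mathcal Ac'(0),c'(0)\rangle+\langle\mathcal Aw_0,c''(0)\rangle\big)\ge\beta(1-3\eta-\eta^2)\ge\beta/2 .$$
The initial velocities of these geodesics fill the unit sphere of a $k$-dimensional subspace of $\mathrm T_y\mathcal M$. Therefore $\lambda_k(\mathcal H_y)\ge\beta/2$. ∎

Condition (2.2) may fail at $x$, but only if the gradient is larger nearby. A point selection in the spirit of Ekeland's principle [13] then finds a point where it holds, with no bound on the leading eigenvalues.

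**Theorem 2.5 (Local error bound).** *Let $\mathcal M$ be a symmetric space with curvature in $[0,\kappa]$ or $[-\kappa,0]$. Let $0<r\le c_0/\sqrt\kappa$, and let $f$ be convex on $B(x,r)$ with $g_x\ne0$.*

*(i) If $\mu_k(g_y/\|g_y\|)\ge\mu>0$ at every noncritical point $y\in B(x,r)$, then*
$$\Lambda_k(B(x,r))\ge2^{-14}\mu^2r^3\|g_x\|.$$

*(ii) If $\mu=\mu_k(g_x/\|g_x\|)$ and $\mathcal H_y\preceq L\,\mathrm{Id}$ on $B(x,r)$ with $L>0$, then*
$$\Lambda_k(B(x,r))\ge2^{-14}\mu^2r^2\|g_x\|\min\{r,\|g_x\|/L\}.$$

*Proof.* Put $\rho=r/3$ and $\theta=\mu\rho^2/32$.

(i) Let $x_0=x$ and $t_0=\theta\rho/2$. Given $x_i$, write
$$g_i=g_{x_i},\qquad v_i=g_i/\|g_i\|,\qquad t_i=t_0\|g_0\|/\|g_i\|.$$
At each step, we either stop or construct a point $x_{i+1}$ within distance $t_i$ of $x_i$ with $\|g_{i+1}\|>(1+\theta)\|g_i\|$.

Suppose first that $\epsilon=1$. If (2.2) holds at $x_i$ with $t=t_i$, we stop. Otherwise, put $x_{i+1}=\operatorname{Exp}_{x_i}(t_iv_i)$. Convexity gives
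$$t_i\|g_{i+1}\|\ge f(x_{i+1})-f(x_i)>(1+\theta)t_i\|g_i\|.$$

Suppose next that $\epsilon=-1$. Let $x_{i+1}=\operatorname{Exp}_{x_i}z$, where $z$ maximizes $f\circ\operatorname{Exp}_{x_i}$ on the sphere $\|z\|=t_i$. By (1.2),
$$f(x_{i+1})-f(x_i)\ge t_i\|g_i\|.$$
There are no conjugate points at this distance. By the Gauss lemma, $g_{i+1}$ is therefore parallel to the geodesic from $x_i$. By convexity, it points away from $x_i$ and $\|g_{i+1}\|\ge\|g_i\|$. Thus $x_i=\operatorname{Exp}_{x_{i+1}}(-t_iv_{i+1})$. If $\|g_{i+1}\|\le(1+\theta)\|g_i\|$, then
$$f(x_i)\le f(x_{i+1})-(1-\theta)t_i\|g_{i+1}\|.$$
This is (2.2) at $x_{i+1}$ with $t=t_i$, and we stop there. Otherwise we continue.

In both cases $t_i\le t_0(1+\theta)^{-i}$, so all points stay within distance $t_0(1+\theta)/\theta\le\rho$ of $x$. The gradient is bounded on this ball, so the process stops. At the final point, (2.2) holds with $t\le\theta\rho$ and $t\|g\|\ge t_0\|g_0\|$. Proposition 2.4 yields
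$$\Lambda_k(B(x,r))\ge\frac{\mu^2\rho^3\|g_x\|}{512}\ge2^{-14}\mu^2r^3\|g_x\|.$$

(ii) We may assume $\mu>0$. Take $t=\theta\min\{\rho,\|g_x\|/L\}$. Then $Lt^2/2\le\theta t\|g_x\|$, so (2.2) holds at $x$, and Proposition 2.4 gives the claim. ∎

### 2.3 Sharpness

The first example shows that the order $\mu^2r^3$ is optimal in constant curvature, for every $2\le k\le d-1$.

**Proposition 2.6.** *Let $\mathcal M$ be a sphere or hyperbolic space of curvature $\pm\kappa$, and let $0<r\le1/(2\sqrt\kappa)$. There is a convex function on $B(x,r)$ with*
$$\|g_x\|=1,\qquad\lambda_1(\mathcal H_x)\ge\frac1{2r},\qquad\Lambda_2(B(x,r))\le71\kappa^2r^3 .$$

*Proof.* By scaling, take $\kappa=1$. Use the sphere or hyperboloid model with coordinates $y_0,\dots,y_d$ and $x=(1,0,\dots,0)$. Put $t=y_1/y_0$ and $\omega=dy_0/y_0$. On the ball, $|t|\le2r$ and $\|\omega\|\le2r$. Since $\operatorname{Hess}y_i=\mp y_i\,\mathrm{Id}$, we have
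$$\operatorname{Hess}t=-\omega\otimes dt-dt\otimes\omega .$$
For $\phi(t)=t+t^2/(4r)$, it follows that
$$\operatorname{Hess}\phi(t)=\phi''\Big(dt-\frac{\phi'}{\phi''}\omega\Big)^2-\frac{(\phi')^2}{\phi''}\,\omega^2 .$$
The last term has norm at most $32r^3$. On the ball, the Hessian of $\operatorname{dist}(x,\cdot)^2$ lies between $1.8\,\mathrm{Id}$ and $2.2\,\mathrm{Id}$. Hence $f=\phi(t)+32r^3\operatorname{dist}(x,\cdot)^2$ has the stated properties. ∎

The second example shows that symmetry cannot be replaced by curvature bounds.

**Proposition 2.7.** *A small ball in a sphere or hyperbolic space of dimension $d\ge 3$ admits arbitrarily $C^\infty$-small perturbations of its metric that carry a convex function with no critical points and with Hessian of rank one.*

*Proof.* In Fermi coordinates about a geodesic, the metric is $u^2dt^2+h$. Here $h$ is the metric of a totally geodesic hypersurface, and $u$ is the cosine or hyperbolic cosine of the distance to a point of that hypersurface. For small $\eta>0$, consider the metric
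$$u^2dt^2+h+2\eta t\,du^2 .$$
Its Christoffel symbols satisfy $\Gamma^t_{tt}=0$, $\Gamma^t_{ti}=u_i/u$ and $\Gamma^t_{ij}=-\eta u_iu_j/u^2$. With $\omega=du/u$, this gives $\operatorname{Hess}t=\eta\omega^2-\omega\otimes dt-dt\otimes\omega$. Therefore $f=e^{t/\eta}$ satisfies
$$\operatorname{Hess}f=\eta^{-2}f\,(dt-\eta\omega)^2 .\qquad∎$$

### 2.4 Curvature sketching

We now construct a sketch that matches the rank forced by Theorem 2.5.

**Definition 2.8.** For $g\in\mathrm T_x\mathcal M$, let $Z=\ker\mathcal K_g$. The *curvature sketch* of $g$ is
$$\Xi(g)=\{R(z_1,z_2)z_3:\ z_1,z_2,z_3\in Z\}^\perp .$$

**Theorem 2.9 (Rank and range of a convex Hessian).** *Let $f$ be convex on an open subset $U$ of a symmetric space whose curvature has one sign. At every point $x$ of a dense open subset of $U$, the following statements hold with $g=g_x$.*

*(i) If $g\neq0$ and $\mu_k(g/\|g\|)>0$, then $\operatorname{rank}\mathcal H_x\ge k$. In particular, $\operatorname{rank}\mathcal H_x\ge\frac14\operatorname{rank}\mathcal K_g$.*

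*(ii) The subspace $\Xi(g)$ contains $g$ and the range of $\mathcal H_x$. Consequently, $\mathcal H_{x,\Xi(g)}=\mathcal H_x$.*

*(iii) $\dim\Xi(g)\le\operatorname{rank}\mathcal K_g+\operatorname{rank}\mathcal M$, and $\dim\Xi(g)\le8\operatorname{rank}\mathcal H_x+d_0$.*

*Proof.* The ranks of $\mathcal H_x$ and $\mathcal K_{g_x}$ are lower semicontinuous and integer valued. Hence both are locally constant on a dense open set. Let $x$ belong to this set.

(i) Theorem 2.5(ii) gives points arbitrarily close to $x$ at which the Hessian has rank at least $k$. The second assertion follows from Lemma 2.2.

(ii) Since $Z=\{z\in\mathfrak p:[g,z]=0\}$, the Jacobi identity shows that $Z$ is a Lie triple system and that
$$R(z_1,z_2)g=0\qquad(z_1,z_2\in Z).\tag{2.3}$$
Thus $g\in\Xi(g)$.

Fix $u\in\mathfrak p$, and identify tangent spaces along $\operatorname{Exp}_x(su)$ by parallel transport. The curvature tensor is then constant, and the gradient is a $C^1$ curve $g(s)$ with $g'(0)=\mathcal H_xu$. The kernels of $\mathcal K_{g(s)}$ have constant dimension near $s=0$. Hence each $z\in Z$ extends to a $C^1$ curve with $[g(s),z(s)]=0$. Differentiating gives $R(\mathcal H_xu,z)=-R(g,z'(0))$. By pair symmetry and (2.3),
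$$\langle R(z_1,z_2)\mathcal H_xu,z\rangle=-\langle R(z_1,z_2)g,z'(0)\rangle=0 .$$
So $\mathcal H_xu\in\Xi(g)$.

Finally, the Nyström approximation equals $\mathcal H_x^{1/2}\Pi\mathcal H_x^{1/2}$, where $\Pi$ projects onto $\mathcal H_x^{1/2}\Xi(g)$. This subspace is the range of $\mathcal H_x$, so the approximation is exact.

(iii) We have $\Xi(g)=Z^\perp\oplus C$ with $C=Z\cap\Xi(g)$. For $c\in C$ and $z\in Z$, the identity $\langle R(c,z)z,c\rangle=0$ gives $[c,z]=0$. Thus $C$ lies in a maximal abelian subspace $\mathfrak a$, which proves the first bound.

If a root satisfies $\alpha(g)=0$, then $\mathfrak p_\alpha\subset Z$, so $\alpha$ vanishes on $C$. There are at most $\operatorname{rank}\mathcal K_g$ other positive roots. Hence $\dim C\le\operatorname{rank}\mathcal K_g+d_0$, and (i) gives the second bound. ∎

By (ii), $\Xi(g)$ contains $(\mathcal H_x+\nu\,\mathrm{Id})^{-1}g$ for every $\nu>0$. At such points, the cubic Newton step restricted to the curvature sketch is therefore the full cubic Newton step.

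The next proposition records the classical radial examples, for which the two ranks agree.

**Proposition 2.10.** *For every $v\in\mathfrak p$, there is a convex function on a nonempty open set whose gradients are isometric images of $v$ and whose Hessians have rank $\operatorname{rank}\mathcal K_v$.*

*Proof.* Choose an open Weyl chamber whose closure contains $v$. Consider the points $h\cdot\operatorname{Exp}_xa$, where $h$ lies in the connected isotropy group and $a$ is a small vector in the chamber. They form an open set on which $f=\langle v,a\rangle$ is smooth. Its Hessian vanishes on $\mathfrak a$.

For $\epsilon=1$ and $u\in\mathfrak p_\alpha$, some Killing field $Y\in\mathfrak k$ equals $\sinh\alpha(a)\,u$ along $\operatorname{Exp}_x\mathfrak a$, in a parallel frame. Invariance of $f$ gives
$$\nabla_Y\operatorname{grad}f=\nabla_{\operatorname{grad}f}Y=\alpha(v)\cosh\alpha(a)\,u .$$
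So the Hessian equals $\alpha(v)\coth\alpha(a)\ge0$ on $\mathfrak p_\alpha$. For $\epsilon=-1$, the same calculation gives $\alpha(v)\cot\alpha(a)\ge 0$. ∎

## 3 Curvature sketching with coordinate representations

This section specializes the preceding results to the two manifolds considered in [1].

### 3.1 The SPD manifold

Equip $\mathbb S^n_{++}$ with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of the normalized gradient
$$G=X^{-1/2}g_XX^{-1/2}.$$
A congruence moves $X$ to $I$ and makes $G$ diagonal. There $R(U,V)W=-\frac14[[U,V],W]$, so
$$(\mathcal K_GU)_{il}=\tfrac14(\gamma_i-\gamma_l)^2U_{il}.$$
For disjoint index sets $S$ and $T$, the symmetric matrices supported on $(S\times T)\cup(T\times S)$ form a Lie triple system $W_{S,T}\perp G$.

**Corollary 3.1.** *Let $n\ge3$, and let $f$ be convex on an open set $U\subset\mathbb S^n_{++}$.*

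*(i) Let $n-j$ be the largest multiplicity of an eigenvalue of $G$. On a dense open subset of $U$,*
$$j(n-j)\le\operatorname{rank}\mathcal H_X\le\dim\Xi(g_X)\le j(n-j)+\tfrac12j(j+1)+1 .$$

*(ii) If $\operatorname{rank}\mathcal H_X\le n-2$ throughout $U$, then $f$ is locally a function of $\det X$. The constant rank $n-1$ is attained by a function that is not.*

*(iii) If $r\le c_0$ and $B(X,r)\subset U$, then $\Lambda_{n-2}(B(X,r))\ge2^{-21}r^3(\gamma_1-\gamma_n)$.*

*Proof.* (i) Let $T$ index the largest eigenspace of $G$, and let $S$ be its complement. The operator $\mathcal K_G$ is positive definite on $W_{S,T}$, so Theorem 2.9(i) gives the lower bound. The kernel of $\mathcal K_G$ contains all symmetric matrices supported on $T\times T$. Their triple brackets span the traceless ones, which gives the upper bound.

(ii) By (i), $G$ is scalar on a dense set, and hence everywhere. Thus $df$ vanishes along the level sets of the determinant. For the second assertion, apply Proposition 2.10 to $v=\operatorname{diag}(1,0,\dots,0)$.

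(iii) We use a hyperbolic submanifold, as in [7]. For a unit vector $e$, the Lie triple system $\{ew^\top+we^\top:w\perp e\}$ has dimension $n-1$ and constant curvature $-1/8$. For $e=(e_1+e_n)/\sqrt2$, it contains the unit vector $(e_1e_1^\top-e_ne_n^\top)/\sqrt2$. The restriction of $f$ to the corresponding submanifold therefore has gradient norm at least $(\gamma_1-\gamma_n)/\sqrt2$ at $X$. Apply Theorem 2.5(i) there with $k=n-2$ and $\mu=1/8$. ∎

The proof of (i) gives an explicit exact sketch. If $V\in\mathbb R^{n\times j}$ spans the other eigenspaces of $G$, then in normalized coordinates the curvature sketch lies in
$$\{VY^\top+YV^\top+cI:\ Y\in\mathbb R^{n\times j},\ c\in\mathbb R\}.$$
This subspace is specified by $nj$ numbers, whereas a dense sketch of the same size needs on the order of $n^3j$.

### 3.2 The Grassmann manifold

Identify a tangent space of $\mathrm{Gr}(n,p)$ with $\mathbb R^{(n-p)\times p}$ under the Frobenius inner product, and let $G$ represent the gradient. Then
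$$\mathcal K_GU=UG^\top G+GG^\top U-2GU^\top G .$$

**Corollary 3.2.** *Let $n\ge2p+2$, and let $f$ be convex on an open set $U\subset\mathrm{Gr}(n,p)$.*

*(i) Let $j=\operatorname{rank}G$. On a dense open subset of $U$,*
$$j(n-2j)\le\operatorname{rank}\mathcal H_X\le\dim\Xi(g_X)\le j(n-j).$$

*(ii) If $\operatorname{rank}\mathcal H_X\le n-3$ throughout $U$, then $f$ is locally constant. The constant rank $n-2$ is attained on some open set.*

*(iii) If $r\le c_0$ and $B(X,r)\subset U$, then $\Lambda_{n-p-1}(B(X,r))\ge2^{-14}r^3\|G\|_2$.*

*Proof.* (i) Write $G=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)$ with $\Sigma\succ0$ of order $j$. The two off-diagonal blocks form the $(-1)$-eigenspace of an isometry in the isotropy group, and hence a Lie triple system. It has dimension $j(n-2j)$, it is orthogonal to $G$, and $\mathcal K_G$ is positive definite on it.

The lower right block lies in $\ker\mathcal K_G$. It is either zero or the tangent space of a Grassmannian without flat factor, so it is spanned by its triple brackets. Theorem 2.9 gives both bounds.

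(ii) For $1\le j\le p$, we have
$$j(n-2j)-(n-2)=(j-1)(n-2j-2)\ge0 .$$
So (i) forces $G=0$ on a dense set. For the second assertion, apply Proposition 2.10 to a matrix of rank one.

(iii) Let $v$ be a leading right singular vector of $G$. The Lie triple system $\{uv^\top:u\in\mathbb R^{n-p}\}$ has constant curvature $1$, and the projection of $G$ onto it has norm $\|G\|_2$. Apply Theorem 2.5(i) to the corresponding submanifold. ∎

For example, the Grassmann experiment in [1] uses $n=20000$ and $p=\ell=20$. On any ball of that manifold where the objective is convex, the error bound (iii) applies to every sketch size up to $19978$.

## 4 Curvature bounds in optimization

### 4.1 Spectral gaps near a minimizer

Theorem 2.5 degenerates at a critical point. A leading eigenvalue, however, produces a gradient nearby. This limits the region on which a Nyström approximation can have small relative error.

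**Corollary 4.1.** *Let $\mathcal M$ be a sphere or hyperbolic space of curvature $\pm\kappa$. Let $f$ be convex on $B(x,2r)$ with $L_3$-Lipschitz Hessian, where $r\le c_0/\sqrt\kappa$ and $L_3r\le\lambda_1(\mathcal H_x)$. Then every sketching rule of size $\ell\le d-2$ satisfies*
$$\sup_{y\in B(x,2r)}\|\mathcal H_y-\mathcal H_{y,\Xi_y}\|_{\mathrm{op}}\ge2^{-15}\kappa^2r^4\,\|\mathcal H_x\|_{\mathrm{op}} .$$

*Proof.* Choose a unit leading eigenvector $u$ with $\langle g_x,u\rangle\ge0$. At $x'=\operatorname{Exp}_x(ru)$, the derivative of $f$ along the geodesic is at least
$$r\lambda_1(\mathcal H_x)-\tfrac12L_3r^2\ge\tfrac12r\lambda_1(\mathcal H_x).$$
Apply Theorem 2.5(i) on $B(x',r)$ with $k=d-1$ and $\mu=\kappa$, and use (1.1). ∎

### 4.2 Globally convex objectives on the SPD manifold

The global analysis in [1] assumes convexity on the whole manifold. Under this assumption, we obtain an optimal constant. The proof touches $f$ from below by a barrier on a region where the minorant (1.2) grows at almost its full rate.

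**Theorem 4.2 (Global error bound).** *Let $f$ be convex on $\mathbb S^n_{++}$, and let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of its normalized gradient at any point. For all positive integers $a,b$ with $a+b\le n$,*
$$\Lambda_{ab}(\mathbb S^n_{++})\ge\tfrac12(\gamma_a-\gamma_{n-b+1}).$$

*Proof.* **Step 1: normalization.** Move the point to $I$ and diagonalize $G$. Let $S$ consist of the first $a$ indices and $T$ of the last $b$. Restrict $f$ to the totally geodesic submanifold of matrices that agree with $I$ outside the block indexed by $S\cup T$. This reduces the proof to the case $a+b=n$.

Put $\sigma=(\gamma_a-\gamma_{a+1})/2$ and $\Delta=\gamma_1-\gamma_n$, and assume $\sigma>0$. The function $\log\det$ has zero Hessian and normalized gradient $I$. Subtracting a multiple of it, we may assume $\gamma_a=\sigma=-\gamma_{a+1}$. Then
$$\sigma I-\Delta\Pi_T\preceq G\preceq-\sigma I+\Delta\Pi_S .\tag{4.1}$$

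**Step 2: a region of growth.** Fix $0<s<\sigma$, and choose $\tau>1$ with $s<\sigma-2\Delta/\tau$. Define
$$J=\operatorname{diag}(\tau^{-1}I_a,-\tau I_b),\qquad D=\{X\succ0:\ X\succ J^{-1},\ X^{-1}\succ-J\}.$$
The set $D$ is open and contains $\operatorname{diag}(2\tau I_a,(2\tau)^{-1}I_b)$.

Let $X\in D$, and let $v$ be a unit eigenvector of $X$ with eigenvalue $\xi$. If $\xi\le1$, then $1>v^\top J^{-1}v\ge\tau\|\Pi_Sv\|^2-1$, so $\|\Pi_Sv\|^2\le2/\tau$. If $\xi\ge1$, the inequality $X^{-1}\succ-J$ similarly gives $\|\Pi_Tv\|^2\le2/\tau$. By (1.2) and (4.1),
$$f(X)\ge f(I)+\operatorname{tr}(G\log X)\ge f(I)+(\sigma-2\Delta/\tau)\|\log X\|_*,\tag{4.2}$$
where $\|\cdot\|_*$ is the nuclear norm.

**Step 3: a barrier.** The matrix $JX$ is similar to $X^{1/2}JX^{1/2}$, which has $a$ positive and $b$ negative eigenvalues. The two inequalities defining $D$ say exactly that these eigenvalues have the form
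$$\nu_i=e^{z_i}\ \ (i\in S),\qquad\nu_l=-e^{-z_l}\ \ (l\in T),\qquad z_1,\dots,z_n>0 .$$
Define
$$\psi(X)=s\sum_{j=1}^n(z_j+\log z_j)=\operatorname{tr}F(X^{1/2}JX^{1/2}).$$
Here $F(\nu)=s(z+\log z)$ with $z=\big|\log|\nu|\big|$. Since $F$ is smooth on $(-1,0)\cup(1,\infty)$, the function $\psi$ is smooth on $D$.

By Weyl's majorant theorem [14], the numbers $\log|\nu_j|$ are majorized by the logarithms of the singular values of $JX$. Those singular values are within a factor $\tau$ of the eigenvalues of $X$. Hence
$$\sum_jz_j\le\|\log X\|_*+n\log\tau .$$
Also, $\log z\le\eta z+\log(1/\eta)$ for every $\eta>0$. Taking $\eta$ small and using (4.2), we see that $f-\psi\to\infty$ as $\|\log X\|_*\to\infty$ in $D$. At a finite boundary point of $D$, some $z_j$ tends to zero, and again $f-\psi\to\infty$. Thus $f-\psi$ has a minimizer $Y\in D$, and
$$\operatorname{Hess}f(Y)\succeq\operatorname{Hess}\psi(Y).$$

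**Step 4: the Hessian of the barrier.** Write $Y=AA^\top$ with $A^\top JA=N:=\operatorname{diag}(\nu_j)$. For $W\in W_{S,T}$, the curve $Y(t)=Ae^{tW}A^\top$ is a geodesic of speed $\|W\|_F$. The matrix $JY(t)$ is similar to
$$e^{tW/2}Ne^{tW/2}=N+tM_1+t^2M_2+O(t^3),$$
where
$$M_1=\tfrac12(WN+NW),\qquad M_2=\tfrac18(W^2N+2WNW+NW^2).$$
The Daleckii–Krein formula [14] gives
$$\frac{d^2}{dt^2}\psi(Y(t))\Big|_{t=0}=2\sum_jF'(\nu_j)(M_2)_{jj}+2\sum_{i\in S,\,l\in T}\frac{F'(\nu_i)-F'(\nu_l)}{\nu_i-\nu_l}(M_1)_{il}^2 .$$
After substitution, the coefficient of $W_{il}^2$ is
$$\frac{\nu_i+\nu_l}{\nu_i-\nu_l}\big(\nu_iF'(\nu_i)-\nu_lF'(\nu_l)\big)=s\Big(2+\frac1{z_i}+\frac1{z_l}\Big)\tanh\frac{z_i+z_l}2 .$$
Put $y=(z_i+z_l)/2$. Since $1/z_i+1/z_l\ge2/y$ and $\coth y\le1+1/y$, this coefficient is at least $2s$.

The second derivative is therefore at least $s\|W\|_F^2$ on a space of dimension $ab$. Hence $\lambda_{ab}(\mathcal H_Y)\ge s$. Letting $s\uparrow\sigma$ completes the proof. ∎

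To see that the bound is sharp, let $X_{[m]}$ be the leading $m\times m$ block of $X$. For a diagonal matrix $G$ with decreasing entries, consider the Busemann function
$$f_G(X)=\gamma_n\log\det X+\sum_{m<n}(\gamma_m-\gamma_{m+1})\log\det X_{[m]} .$$
Its gradient at $I$ is $G$, and
$$\frac{d^2}{dt^2}f_G(e^{tU})\Big|_{t=0}=\sum_{i<l}(\gamma_i-\gamma_l)U_{il}^2=\langle\mathcal K_G^{1/2}U,U\rangle .$$
Lower triangular congruences act transitively and change $f_G$ by constants. So $f_G$ is convex, and its Hessian has the spectrum of $\mathcal K_G^{1/2}$ everywhere. The choice $G=\operatorname{diag}(I_a,0)$ gives equality in Theorem 4.2 for every admissible $b$.

**Corollary 4.3.** *Let $\ell\ge0$.*

*(i) Let $f$ be convex on $\mathbb S^n_{++}$, and suppose that some sketching rule of size $\ell$ has error at most $\delta$ everywhere. Then every normalized gradient of $f$ is within $2\delta$, in spectral norm, of a scalar matrix plus a matrix of rank at most $4\ell/n$.*

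*(ii) For every symmetric matrix $G$,*
$$\tfrac12\lambda_{4\ell+1}\big(\mathcal K_G^{1/2}\big)\ \le\ \inf_f\Lambda_{\ell+1}(\mathbb S^n_{++})\ \le\ \lambda_{\ell+1}\big(\mathcal K_G^{1/2}\big),$$
*where $f$ ranges over the convex functions on $\mathbb S^n_{++}$ with gradient $G$ at $I$.*

*Proof.* Suppose $\Lambda_{\ell+1}(\mathbb S^n_{++})\le\delta$. Put $m=\lceil n/2\rceil$ and $a=\lfloor2\ell/n\rfloor+1$. Both $a(n-m+1)$ and $am$ exceed $\ell$.

If $a<m$, Theorem 4.2 with block sizes $(a,n-m+1)$ gives $\gamma_a\le\gamma_m+2\delta$. Hence at most $a-1$ eigenvalues exceed $\gamma_m+2\delta$. This conclusion is trivial if $a\ge m$. Likewise, the block sizes $(m,a)$ show that at most $a-1$ eigenvalues lie below $\gamma_m-2\delta$, and this is trivial if $m+a>n$.

Thus at most $4\ell/n$ eigenvalues lie outside $[\gamma_m-2\delta,\gamma_m+2\delta]$. Together with (1.1), this proves (i).

At most $4\ell$ pairs $i<l$ involve one of these exceptional eigenvalues. All other pairs satisfy $(\gamma_i-\gamma_l)/2\le2\delta$. This proves the lower bound in (ii), and $f_G$ proves the upper bound. ∎

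In particular, suppose that a sketch of size $\ell<n/4$ has error at most $\delta$ everywhere. Then every normalized gradient is within $2\delta$ of a scalar matrix. Such a sketch is uniformly accurate only for objectives that vary slowly along the level sets of the determinant.

### 4.3 Globally convex objectives under pinched curvature

Proposition 2.7 rules out a local bound under pinching alone. A global bound nevertheless holds. Its proof uses the smoothing of angular functions due to Anderson and Schoen [15].

**Theorem 4.4.** *Let $\mathcal M$ be a Hadamard manifold of dimension $d\ge2$ with sectional curvature in $[-\kappa',-\kappa]$, where $\kappa>0$. Every convex function on $\mathcal M$ satisfies*
$$\Lambda_{d-1}(\mathcal M)\ge\sqrt\kappa\,\sup_{x\in\mathcal M}\|g_x\|.$$
*Equality holds for Busemann functions on hyperbolic space of curvature $-\kappa$.*

*Proof.* By scaling, take $\kappa=1$. Fix $x$ with $g=g_x\ne0$, and put $\varrho=\operatorname{dist}(x,\cdot)$. Let $\phi(y)$ be the cosine of the angle between $g$ and $\operatorname{Exp}_x^{-1}y$. Then (1.2) reads
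$$f\ge f(x)+\|g\|\varrho\phi .$$
By the Rauch comparison theorem, $\|\operatorname{grad}\phi\|\le1/\sinh\varrho$.

Let $\chi$ be a smooth nonnegative cutoff that equals $1$ on $[0,1/4]$ and vanishes on $[1,\infty)$. Define
$$\bar\phi(y)=\frac{\int\chi(\operatorname{dist}(y,z)^2)\phi(z)\,dz}{\int\chi(\operatorname{dist}(y,z)^2)\,dz}.$$
By Hessian and volume comparison, the normalized kernel has uniformly bounded integrals of its first two derivatives in $y$. The oscillation of $\phi$ on $B(y,1)$ is $O(e^{-\varrho(y)})$. Hence $\bar\phi\le1$, and for $\varrho\ge3$,
$$|\bar\phi-\phi|+\|\operatorname{grad}\bar\phi\|+\|\operatorname{Hess}\bar\phi\|_{\mathrm{op}}\le Ce^{-\varrho}.\tag{4.3}$$

Fix $0<\eta<1/4$, and choose $\varrho_0\ge3$ with $Ce^{-\varrho_0}\le\eta$. Put
$$E=e^{\varrho_0-\varrho},\qquad u=\bar\phi-(1-\eta)-E,\qquad D=\{\varrho>\varrho_0,\ u>0\}.$$
The right-hand side of (4.3) is at most $\eta E$. The set $D$ contains distant points of the ray in direction $g$, and $u<0$ where $\varrho=\varrho_0$. On $D$, we have $u\le\eta$ and $\phi\ge1-2\eta$. Therefore the function
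$$f-(1-3\eta)\|g\|\varrho-\log u$$
tends to infinity both at the boundary of $D$ and at infinity. It attains its minimum at some $y\in D$.

Let $w\in\mathrm T_y\mathcal M$ be a unit vector with $du(w)=0$. Since $du=d\bar\phi+E\,d\varrho$, we have $|d\varrho(w)|\le\eta$. Hessian comparison gives $\operatorname{Hess}\varrho(w,w)\ge1-\eta^2$. Hence
$$\operatorname{Hess}u(w,w)=\operatorname{Hess}\bar\phi(w,w)+E\big(\operatorname{Hess}\varrho(w,w)-d\varrho(w)^2\big)\ge E(1-\eta-2\eta^2)>0 .$$
Because $du(w)=0$, it follows that $\operatorname{Hess}(\log u)(w,w)>0$. Minimality now gives
$$\langle\mathcal H_yw,w\rangle\ge(1-3\eta)(1-\eta^2)\|g\|$$
for all unit vectors $w$ in a subspace of dimension at least $d-1$. Letting $\eta\downarrow0$ proves the bound.

A Busemann function on hyperbolic space has unit gradient, and its Hessian equals $\sqrt\kappa\,\mathrm{Id}$ on the orthogonal complement of the gradient. This gives the equality case. ∎

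## 5 Conclusion and future work

On symmetric spaces with curvature of one sign, the gradient of a convex function determines the rank of its Hessian at generic points, up to a constant factor and the flat factor. It also determines an exact Nyström sketch there. The quantitative bounds show that this restriction persists for approximate sketches, locally on these spaces and globally on the SPD manifold and under pinched negative curvature.

We do not know whether the factor $1/4$ in Theorem 2.9 can be removed, or whether Corollary 4.3(ii) holds on every symmetric space of noncompact type. It would also be useful to bound the error along the iterates of a given method, and to analyze a truncated curvature sketch when the Hessian has only approximately low rank.

## Appendix A. Technical details for the local bound

*Proof of Lemma 2.3.* By polarization, the curvature bound implies
$$\|R(u,v)w\|\le K\|u\|\|v\|\|w\|,$$
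where $K$ is an absolute multiple of $\kappa$. The algebra $\mathfrak k$ acts faithfully on $\mathfrak p$, so we may define a norm on $\mathfrak k\oplus\mathfrak p$ by
$$|A+u|=\|A\|_{\mathrm{op}}+\sqrt K\|u\|.$$
It satisfies $|[X,Y]|\le2|X||Y|$. The Baker–Campbell–Hausdorff series therefore converges absolutely on a ball of absolute radius, with a universal majorant [12, Chapter II, §7].

Define $u\circ w$ by this series through
$$e^ue^{2w}e^u=e^{2(u\circ w)}.$$
Replacing $(u,w)$ by $(-u,-w)$ inverts the left-hand side, so only terms of odd degree occur. Such terms are iterated triple brackets. They lie in $\mathfrak p$, and in every Lie triple system containing $u$ and $w$.

The defining identity says that $e^{-(u\circ w)}e^ue^w$ is fixed by the involution of the symmetric space. By continuity, this element lies in the identity component of the fixed group, which fixes $x$. Hence $e^ue^w\cdot x=\operatorname{Exp}_x(u\circ w)$.

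Since $u\circ0=u$ and $0\circ w=w$, the series has the form
$$u\circ w=u+w+\sum_{\substack{i,j\ge1\\ i+j\ge3\text{ odd}}}Z_{ij}(u,w),$$
where $Z_{ij}$ is homogeneous of bidegree $(i,j)$. For an absolute constant $C$,
$$\|Z_{ij}(u,w)\|\le C^{i+j}\kappa^{(i+j-1)/2}\|u\|^i\|w\|^j .$$
For small $c_1$, summing geometric series proves (ii). It also proves the remainder estimate in (i), with $\Psi_wu=u+\sum_jZ_{1j}(u,w)$.

It remains to identify $\Psi_w$. In a parallel frame, the Killing field $u$ has value $\cosh(\operatorname{ad}_w)u$ at $\operatorname{Exp}_xw$. The differential of $\operatorname{Exp}_x$ at $w$ is $\sinh(\operatorname{ad}_w)/\operatorname{ad}_w$. Therefore
$$\Psi_w=\operatorname{ad}_w\coth(\operatorname{ad}_w),\qquad\operatorname{ad}_w^2=\epsilon\mathcal K_w\ \text{ on }\mathfrak p .$$
On an eigenspace of $\mathcal K_w$ with eigenvalue $z^2\le1$, the operator $\Psi_w$ equals $z\coth z$ if $\epsilon=1$ and $z\cot z$ if $\epsilon=-1$. Both values lie in $[0,2]$. The inequalities $z\coth z-1\ge z^2/4$ and $1-z\cot z\ge z^2/4$ on $[0,1]$ complete the proof. ∎
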